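# Measurable Policies in Negative Dynamic Programming with Imperfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maitra and Sudderth showed that a fully informed player in a negative dynamic programming problem gains nothing from nonmeasurable policies evaluated by lower integrals. We study the same question when each action depends on only a prescribed part of a sequence of independent signals, and one decision rule may have to serve on several days. The extension of their theorem to this setting is independent of ZFC. It fails if $2^{\aleph_0}<\aleph_{\omega_1}$, and it is consistent with $2^{\aleph_0}=\aleph_{\omega_1}$. It can hold for every finite horizon and still fail for the infinite horizon. When no rule is reused, we determine the information patterns for which it is provable, and we prove it in ZFC for compact action spaces and rewards upper semicontinuous in the actions. For such patterns, the corresponding assertion about arbitrary bounded Borel payoffs is equiconsistent with an Erdős cardinal.

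AMS 2020 subject classification: Primary 90C39, 93E20; Secondary 03E35, 03E55, 28B20, 60G09.

Key words and phrases: negative dynamic programming, imperfect recall, nonmeasurable policies, contractable arrays, random reals.

## 1. Introduction

This article asks how far the adequacy of measurable policies extends beyond the fully informed player. Blackwell, Freedman and Orkin [2] established adequacy for positive dynamic programming. Maitra and Sudderth [13] established it for the negative model, by iterating the optimal reward operator $\omega_1$ times. Both proofs use the fact that the player knows the entire past. We allow him to miss or forget observations, as happens in partially observed and decentralized control. The answer then depends on the axioms of set theory, and we find the least size of the continuum at which it can be affirmative.

Let $U=[0,1]$, with Lebesgue measure $\lambda$, and let $[n]=\{1,\dots,n\}$. For a finite set $J$, write $x_J$ for the tuple of the $x_j$, $j\in J$, in increasing order of $j$. A *pattern* is a sequence $(J_n,k_n)_{n\ge1}$, where $\emptyset\ne J_n\subseteq[n]$, $k_n\in\mathbb N$, and $|J_m|=|J_n|$ whenever $k_m=k_n$. It is *simple* if $k_n=n$ for all $n$. A *problem* consists of a pattern, a nonempty Polish space $X$ of actions, and upper analytic daily rewards $r_n:U^n\times X^n\to[-\infty,0]$. It has *finite horizon* if $r_n=0$ for all large $n$.

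A *policy* $f$ is a family of arbitrary functions $f_{k_n}:U^{|J_n|}\to X$, called *rules*. On day $n$ a signal $x_n$ is drawn from $\lambda$, independently of the past. The player takes the action
$$a_n=f_{k_n}(x_{J_n})$$
and receives $r_n(x_1,\dots,x_n,a_1,\dots,a_n)$. So $J_n$ specifies what he knows, and $k_n$ specifies which rule he must use. Repeated values of $k_n$ express requirements such as stationarity. Put $R_n=r_1+\dots+r_n$. Following [13], we evaluate a policy by iterated lower integrals:
$$\rho_n(f)=\int_*\cdots\int_* R_n\,dx_n\cdots dx_1,\qquad I(f)=\lim_n\rho_n(f).$$

Call a problem *tame* if for every policy $f$ there is a policy $F$ with Borel rules such that $I(F)\ge I(f)$. Call a pattern tame if every problem with that pattern is tame.

A controlled state driven by the signals can be absorbed into the rewards. Signals whose densities depend on earlier signals and actions are also covered: one multiplies $r_n$ by the first $n$ densities, as in Witsenhausen's static reduction [17].

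**Example.** Suppose that $J_2=\{2\}$, that an action is a sequence of points of $U$, and that the player pays $1$ unless $x_1$ is a term of $a_2$. A Borel policy pays almost surely. Assume the continuum hypothesis (CH), and well-order $U$ in type $\omega_1$. Let $a_2$ list $x_2$ and its predecessors. For each $x_1$ this fails for only countably many $x_2$, so $I(f)=0$. This is Sierpiński's construction, as used by Freiling [5].

Our main result is the following. Cardinals that count random reals are computed in the ground model, which may be any model of ZFC.

**Theorem 1.1.**

(a) If $2^{\aleph_0}<\aleph_{\omega_1}$, some problem is not tame. It can be chosen with countably many actions, Borel rewards and total reward in $\{0,-1\}$, so that one policy receives $0$ for every sequence of signals while $I(F)=-1$ for every Borel policy $F$.

(b) After at least $\beth_{\omega_1}$ random reals are added, every problem is tame. Every problem is also tame if $\lambda$ has a countably additive extension to all subsets of $U$.

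(c) After at least $\beth_\omega$ random reals are added, every finite horizon problem is tame.

Suppose $\kappa$ random reals are added to a model of the generalized continuum hypothesis. Then all problems become tame exactly when $\kappa\ge\aleph_{\omega_1}$. Hence $\aleph_{\omega_1}$ is the least value of the continuum compatible with the tameness of all problems. For $\kappa=\aleph_\omega$, all finite horizon problems are tame and some infinite horizon problem is not. It is remarked in [13] that the finite horizon result does not help with the negative model. In the present setting the implication between them is actually unprovable.

The problem in part (a) reuses rules. For simple patterns the threshold is lower, and each pattern can be classified.

**Theorem 1.2.** Consider simple patterns only.

(a) A pattern in which every $J_n$ is an initial segment of $\mathbb N$ is tame. Under CH no other pattern is tame.

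(b) If $2^{\aleph_0}<\aleph_\omega$, some finite horizon problem is not tame. After at least $\aleph_\omega$ random reals are added, every problem is tame.

(c) A problem is tame if $X$ is compact and each $R_n$ is upper semicontinuous in the actions for fixed signals.

Thus, among simple patterns, tameness is provable for a player who learns all the signals in order, possibly with delays, and it is undecidable in every other case. The least value of the continuum compatible with the tameness of all simple patterns is $\aleph_{\omega+1}$.

These consistency results need no large cardinals, and the form of the payoff is essential for this. For a bounded Borel function $g$ on $U^{\mathbb N}\times X^{\mathbb N}$, let $g^f(x)$ be its value when policy $f$ meets the signal sequence $x$.

**Theorem 1.3.** The following statements are equiconsistent over ZFC.

(i) For every simple pattern, Polish space $X$, bounded Borel $g$ and policy $f$, there is a Borel policy $F$ with $\int g^F\,d\lambda^{\mathbb N}\ge\int_* g^f\,d\lambda^{\mathbb N}$.

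(ii) There is a cardinal $\kappa$ with the Erdős property $\kappa\to(\omega)^{<\omega}_2$.

For a fully informed gambler, Maitra, Purves and Sudderth [12] proved adequacy in ZFC for all bounded Borel payoffs. Work on partially observed and decentralized problems, such as Yu [18] and Yüksel [19], takes the policies to be measurable from the outset. The hat puzzles surveyed by Hardin and Taylor [7] show that the axiom of choice can help a team of guessers, and our counterexamples are of that kind. In the other direction, Friedman [6] and Shipman [16] proved the consistency of Fubini theorems for nonmeasurable functions. Those theorems compare iterated integrals of a given function. Here we must construct Borel functions that satisfy infinitely many joint constraints.

The closest set-theoretic work is that of Shelah [15] on squares in Borel sets and on the Hanf number of $L_{\omega_1\omega}$ below the continuum. The bounds $\aleph_{\omega_1}$ and $\beth_{\omega_1}$ occur there too. The example in section 5 is modelled on his rank and uses a construction of Kuratowski [11]. The induction in section 4 adapts Morley's omitting types argument [14], with probability laws in place of types. We pass from laws to Borel rules by means of Kallenberg's representation theorem [9].

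Section 2 collects the results we quote. Section 3 reduces tameness to a selection problem. Parts (b) and (c) of Theorem 1.1 are proved in section 4, and part (a) in section 5. Sections 6 and 7 contain the proofs of Theorems 1.2 and 1.3.

## 2. Preliminaries from measure theory and set theory

For a Polish space $E$, let $\mathcal P(E)$ be the Polish space of its Borel probability measures.

**(2.1)** If $C\subseteq E$ is analytic, so is $\{P:P(C)=1\}$. If $h\le0$ is upper analytic, so is $P\mapsto\int h\,dP$. See [1, Chapter 7].

**(2.2)** There are a Polish space $W$ and a Borel function $e:W\times U\to[-\infty,0]$ with the following property, where $\bar e(w)=\int e(w,t)\,dt$. For every $h:U\to[-\infty,0]$ there is $w\in W$ such that $e(w,\cdot)\le h$ everywhere and $\bar e(w)=\int_*h\,d\lambda$.

To see this, let $W=C(U,[-\infty,0])^{\mathbb N\times\mathbb N}$ and $e(w,t)=\sup_i\inf_j w_{ij}(t)$. Take a Borel $h'\le h$ whose integral is $\int_*h\,d\lambda$. By Lusin's theorem, $h'$ is continuous on each of a sequence of compact sets $K_i$ whose union has measure one. The function equal to $h'$ on $K_i$ and to $-\infty$ elsewhere is upper semicontinuous, so it has the form $\inf_jw_{ij}$.

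**(2.3)** Let "$s'$ follows $s$" be an analytic relation on a Polish space. For $\xi<\omega_1$ define
$$D_\xi=\{s:\text{some } s' \text{ follows } s \text{ and belongs to } D_\eta \text{ for all }\eta<\xi\}.$$
If $s_0\in D_\xi$ for every $\xi<\omega_1$, there is an infinite sequence $s_0,s_1,\dots$ in which each term follows the preceding one.

This is the classical boundedness theorem for analytic relations, and it is the deterministic case of [13, Theorem 1.1]. Indeed, let the player choose the next state, paying $1$ unless it follows the present state. Then $D_\xi$ is the zero set of the iterate $Q_\xi$ of the optimal reward operator.

**(2.4)** Let $(Z_J)$ be random elements of a standard Borel space, indexed by the finite subsets of $\mathbb N$. Suppose the array is *contractable*, meaning that $(Z_{p(J)})$ has the law of $(Z_J)$ for every strictly increasing $p:\mathbb N\to\mathbb N$. Then it has the law of an array
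$$g_{|J|}\big((\zeta_M)_{M\subseteq J}\big),$$
where the $g_m$ are Borel and the $\zeta_M$ are independent and uniform on $U$ [9, Theorem 7.15]. Here and below, subsets of $J$ are identified with subsets of $[\,|J|\,]$ through the increasing bijection.

**(2.5)** (Erdős–Rado; see [8].) Let $\mu$ be infinite, and put $\exp_0\mu=\mu$ and $\exp_{n+1}\mu=2^{\exp_n\mu}$. Colour the $(n+1)$-element subsets of a set of size greater than $\exp_n\mu$ with $\mu$ colours. Then the colouring is constant on the $(n+1)$-element subsets of some set of size $\mu^+$.

**(2.6)** To add $\kappa$ random reals, for uncountable $\kappa$, is to force with the measure algebra of $(U^\kappa,\lambda^\kappa)$. We use these standard facts [8, 10].

- The algebra is homogeneous and satisfies the countable chain condition. In the extension $V[G]$, the continuum is the ground model's $\kappa^{\aleph_0}$.
- A name for a point of a Polish space is represented by a measurable function on $U^\kappa$ that depends on countably many coordinates.
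- Each real of $V[G]$ belongs to a model $V'$ generated by countably many of the random reals. The model $V'$ has the same cardinals and beth numbers as $V$, and $V[G]$ is obtained by adding $\kappa$ random reals to $V'$.
- $\Sigma^1_1$ statements are absolute between these models.

## 3. The selection problem

Fix a Polish space $Y$ of *labels*. Let $E_n$ be the space of all points $(x,(y_J))$, where $x\in U^n$ and $y_J\in Y$ for each nonempty $J\subseteq[n]$. The space $E_0$ has one point. For $K\subseteq[n]$, the map $\pi_K:E_n\to E_{|K|}$ keeps the coordinates indexed by elements and subsets of $K$, and renumbers them in increasing order.

A *constraint* is a sequence $C=(C_n)_{n\ge1}$ of analytic sets $C_n\subseteq E_n$. A *solution* of $C$ is an arbitrary function $\varphi:\bigcup_{m\ge1}U^m\to Y$ such that
$$\varphi[x]:=\big(x,(\varphi(x_J))_J\big)\in C_n\quad\text{for all } n \text{ and all } x\in U^n.$$
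A *Borel family* for $C$ consists of Borel functions $\varphi_J:U^{|J|}\to Y$, one for each nonempty finite $J\subseteq\mathbb N$, such that for every $n$
$$\big(x,(\varphi_J(x_J))_J\big)\in C_n\quad\text{for almost all } x\in U^n.$$
The family is *uniform* if $\varphi_J$ depends only on $|J|$.

**Lemma 3.1.** Given a problem and a policy $f$, there is a constraint $C$ which has a solution and has the following properties.

(a) A uniform Borel family for $C$ yields a Borel policy $F$ with $\rho_n(F)\ge\rho_n(f)$ for every $n$. The inequality for a given $n$ uses only $C_n$.

(b) If the pattern is simple, any Borel family yields such a policy.

(c) Membership in $C_n$ depends only on $x$ and on the labels of $J_1,\dots,J_n$ and $[1],\dots,[n-1]$.

*Proof.* Let $h_{n,n}:U^n\to[-\infty,0]$ be the value of $R_n$ under $f$. For $0\le m<n$ and $t\in U^m$, put
$$h_{n,m}(t)=\int_*h_{n,m+1}(t,z)\,dz,$$
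so that $h_{n,0}=\rho_n(f)$. By (2.2), choose $w_{n,m}(t)\in W$ with
$$e(w_{n,m}(t),\cdot)\le h_{n,m+1}(t,\cdot),\qquad \bar e(w_{n,m}(t))=h_{n,m}(t).$$

Take $Y=X^{\mathbb N}\times W^{\mathbb N}$, and denote the components of a label $y$ by $y(k)\in X$ and $y\langle n\rangle\in W$. For a point of $E_n$, set $a_i=y_{J_i}(k_i)$ for $i\le n$. Set $w_m=y_{[m]}\langle n\rangle$ for $1\le m<n$, and let $w_0$ be the constant $w_{n,0}$. Define $C_n$ by
$$e(w_{m-1},x_m)\le\bar e(w_m)\quad(1\le m<n),\qquad e(w_{n-1},x_n)\le R_n(x,a).\tag{3.1}$$
This set is analytic because $R_n$ is upper analytic, and (c) is clear.

For $t\in U^m$, let $\varphi(t)(k)=f_k(t)$ whenever $f_k$ has $m$ arguments, and let $\varphi(t)\langle n\rangle=w_{n,m}(t)$ for $n>m$. Choose the other components arbitrarily. Then $\varphi$ is a solution.

Given a Borel family, define $F_{k_i}(t)=\varphi_{J_i}(t)(k_i)$. This is unambiguous if the family is uniform or the pattern is simple. Now (3.1) holds almost everywhere, and $w_m$ is a Borel function of $x_1,\dots,x_m$. Hence $\mathbb E\,e(w_m,x_{m+1})=\mathbb E\,\bar e(w_m)$. Taking expectations in (3.1) gives
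$$\rho_n(f)=\bar e(w_0)\le\mathbb E\,\bar e(w_1)\le\dots\le\mathbb E\,\bar e(w_{n-1})\le\mathbb E\,R_n=\rho_n(F).\qquad\square$$

A *contractable sequence* is a sequence of laws $P_n\in\mathcal P(E_n)$, $n\ge0$, such that $x$ has law $\lambda^n$ under $P_n$ and $\pi_KP_n=P_{|K|}$ for all $K\subseteq[n]$.

**Lemma 3.2.** For every contractable sequence there are Borel functions $\psi_m$ with the following property. Let $x_i$ ($i\in\mathbb N$) and $v_M$ ($M\subseteq\mathbb N$ finite, possibly empty) be independent and uniform on $U$, and put
$$y_J=\psi_{|J|}\big(x_J,(v_M)_{M\subseteq J}\big).$$
Then $(x_{[n]},(y_J)_{\emptyset\ne J\subseteq[n]})$ has law $P_n$ for each $n$.

*Proof.* Kolmogorov's theorem gives a contractable array $Z_J=(x_J,y_J)$ with these laws, where $Z_\emptyset$ is constant. Represent it as in (2.4). In particular $x_i=p(\zeta_\emptyset,\zeta_{\{i\}})$ for a Borel function $p$.

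Given $\zeta_\emptyset$, the $x_i$ are independent with a common law. That law is $\lambda$, since their empirical distributions converge to $\lambda$ almost surely. So $x_1$ is independent of $\zeta_\emptyset$. Using conditional quantiles, choose a Borel $\theta$ such that, for the variables in the statement,
$$\big(v_\emptyset,\ x_1,\ \theta(v_\emptyset,x_1,v_{\{1\}})\big)\quad\text{has the law of}\quad\big(\zeta_\emptyset,\ p(\zeta_\emptyset,\zeta_{\{1\}}),\ \zeta_{\{1\}}\big).$$
In the representation, replace each $\zeta_{\{i\}}$ by $\theta(v_\emptyset,x_i,v_{\{i\}})$ and every other $\zeta_M$ by $v_M$. The substituted variables are again independent and uniform, and $p$ returns $x_i$ almost surely. This gives the functions $\psi_m$. $\square$

Fixing the variables $v_M$ produces a Borel family, but in general not a uniform one. To obtain uniformity we manufacture these variables from the signals.

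**Lemma 3.3.** If some contractable sequence satisfies $P_n(C_n)=1$ for all $n\ge1$, then $C$ has a uniform Borel family.

*Proof.* Passing to subsets of full measure, we may assume that the $C_n$ are Borel. Take independent uniform variables $\zeta(m,l,z)$, where $m\ge0$, $l\ge1$ and $z\in\mathbb Z^m$. For $t\in U^m$ define
$$v(t)=\sum_{l\ge1}2^{-l}\,\zeta(m,l,\lfloor2^lt\rfloor),$$
with integer parts taken coordinatewise. For $m\ge1$ put
$$\varphi(t)=\psi_m\big(t,(v(t_M))_{M\subseteq[m]}\big).$$
This function is jointly Borel in $t$ and $\zeta$.

Let $x\in U^n$ have distinct coordinates. For large $l$, the indices $(|M|,l,\lfloor2^lx_M\rfloor)$, $M\subseteq[n]$, are distinct. Fix such an $l$ and condition on the variables $\zeta$ with all other indices. The $v(x_M)$ become independent, and each has a density. Therefore the law of $(v(x_M))_{M\subseteq[n]}$ is absolutely continuous with respect to Lebesgue measure.

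By Lemma 3.2, for almost every $x$ the vectors $(v_M)_{M\subseteq[n]}$ that lead outside $C_n$ form a Lebesgue null set. So for almost every $x$ we have $\varphi[x]\in C_n$ almost surely. By Fubini's theorem, almost every value of $\zeta$ gives $\varphi[x]\in C_n$ for all $n$ and almost all $x$. Fix one such value. $\square$

## 4. The random real model

A *$\kappa$-array* for a constraint $C$ is a family of measurable functions $y_s:U^\kappa\to Y$, indexed by the nonempty finite sets $s\subseteq\kappa$. Each $y_s$ is to depend on countably many coordinates, and for each $s$ we require
$$\big(u_s,(y_t(u))_{\emptyset\ne t\subseteq s}\big)\in C_{|s|}\quad\text{for }\lambda^\kappa\text{-almost all }u.\tag{4.1}$$
Note that $y_s$ may depend on coordinates outside $s$.

**Lemma 4.1.** Let $V[G]$ be obtained by adding $\kappa$ random reals. Suppose $C$ is a constraint in $V[G]$ that has a solution there. Then $C$ is coded in a model $V'$ as in (2.6), and it has a $\kappa$-array in $V'$. A Borel family for $C$ in $V'$ remains one in $V[G]$.

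*Proof.* A constraint is coded by one real, so $V'$ exists. By homogeneity, every condition forces over $V'$ that $C$ has a solution. Choose a name $\dot\varphi$ for one, and let $y_s$ represent the name $\dot\varphi(\dot u_s)$, where $\dot u$ is the generic point of $U^\kappa$.

If (4.1) failed, the vector in it would lie with positive probability in a Borel set disjoint from $C_{|s|}$. Disjointness is absolute, so some condition would force that $\dot\varphi$ is not a solution. The last assertion follows from (2.1) and absoluteness. $\square$

The next theorem is proved in ZFC.

**Theorem 4.2.** Suppose $C$ has a $\kappa$-array. Then $C$ has a uniform Borel family in each of these cases:

(a) $\kappa\ge\beth_{\omega_1}$;

(b) $\kappa\ge\beth_\omega$, and there is $N$ such that $C_n=E_n$ for all $n\ne N$.

*Proof.* By Lemma 3.3, it suffices to find a contractable sequence with $P_n(C_n)=1$. Let $P^s$ be the law of the vector in (4.1), and let $P^\emptyset$ be the unique law on $E_0$. If $t$ consists of the elements of $s$ in the positions $K$, then $\pi_KP^s=P^t$.

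(a) Call $P\in\mathcal P(E_n)$, $n\ge1$, *admissible* if $x$ has law $\lambda^n$ under $P$, $P(C_n)=1$, and $\pi_KP$ depends only on $|K|$. Say that $P'\in\mathcal P(E_{n+1})$ follows $P\in\mathcal P(E_n)$ if $P'$ is admissible and $\pi_{[n]}P'=P$. By (2.1), this is an analytic relation on the disjoint union of the spaces $\mathcal P(E_n)$. An infinite path from $P^\emptyset$ is a contractable sequence of the required kind. Let $D_\xi$ be as in (2.3).

Call an infinite set $H\subseteq\kappa$ *$n$-homogeneous* if $P^s$ depends only on $|s|$ for $s\subseteq H$ with $|s|\le n$. Let $P(H,n)$ be the common law for $|s|=n$. It is admissible when $n\ge1$. We prove by induction on $\xi<\omega_1$, for all $n$ and $H$ together, that
$$H\text{ is $n$-homogeneous and }|H|\ge\beth_{\omega\cdot(\xi+1)}\ \Longrightarrow\ P(H,n)\in D_\xi.\tag{4.2}$$

Put $\mu=\beth_{\omega\cdot\xi+1}$, and colour each $(n+1)$-element set $s\subseteq H$ by $P^s$. There are at most $2^{\aleph_0}\le\mu$ colours, and $|H|>\exp_n\mu$. By (2.5) there is an $(n+1)$-homogeneous $H'\subseteq H$ of size $\mu^+$. The law $P(H',n+1)$ follows $P(H,n)$. For $\eta<\xi$ we have $|H'|\ge\beth_{\omega\cdot(\eta+1)}$, so $P(H',n+1)\in D_\eta$ by the inductive hypothesis. This proves (4.2).

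Taking $H=\kappa$ and $n=0$ shows that $P^\emptyset\in D_\xi$ for every countable $\xi$. Now (2.3) supplies the path.

(b) Replace $y_t$ by a fixed constant whenever $|t|>N$. This preserves (4.1). By (2.5), there is $H\subseteq\kappa$ of order type $\omega$ such that $P^s$ is the same for all $N$-element sets $s\subseteq H$. Every smaller subset of $H$ is an initial segment of such an $s$. Hence the variables $y_t$, $t\subseteq H$, have only finitely many different laws. For each $n$, the laws $P^s$ with $s\subseteq H$ and $|s|=n$ therefore form a tight family.

Fix a nonprincipal ultrafilter on $H$. By Prokhorov's theorem we can take iterated limits along it:
$$P_n=\lim_{\alpha_1}\cdots\lim_{\alpha_n}P^{\{\alpha_1<\dots<\alpha_n\}}.$$
The maps $\pi_K$ are continuous, so this sequence is contractable. The law $P_N$ is the limit of a constant family, so $P_N(C_N)=1$. $\square$

*Proof of Theorem 1.1(b) and (c).* Given a problem and a policy in the extension, form the constraint of Lemma 3.1. If the horizon is $N$, then $I=\rho_N$, and we replace $C_n$ by $E_n$ for $n\ne N$. Apply Lemma 4.1, and then Theorem 4.2 inside $V'$. Lemma 3.1(a) gives the Borel policy.

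Suppose instead that $\nu$ is a countably additive extension of $\lambda$ to all subsets of $U$. Integrating successively in $x_n,\dots,x_1$ defines a countably additive probability $\nu^n$ on all subsets of $U^n$. Let $\varphi$ be a solution of $C$, and let $P_n$ be the image of $\nu^n$ under $x\mapsto\varphi[x]$. A variable on which the integrand does not depend can be dropped from an iterated integral, so $(P_n)$ is contractable. Borel sets disjoint from $C_n$ have empty preimage, so $P_n(C_n)=1$. Lemmas 3.3 and 3.1 finish the proof. $\square$

Theorem 1.1(b) has a consequence in which no additional axiom appears.

**Corollary 4.3.** Fix a problem and a real number $c$. If every forcing extension contains a policy for this problem with $I(f)\ge c$, then there is a Borel policy with $I(F)\ge c$.

*Proof.* By Theorem 1.1(b), such a Borel policy exists in some extension. Borel policies modulo null sets form a Polish space under convergence in measure. Each $\rho_n$ is upper analytic on this space, by (2.1). So the existence of $F$ is a $\Sigma^1_1$ statement, and it is absolute. $\square$

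In particular, suppose a policy for an explicitly given problem is constructed in ZFC, with any use of the axiom of choice, and is proved to earn at least $c$. Then a Borel policy earns at least $c$.

## 5. The case of a small continuum

We begin with Kuratowski's construction. For every $Z\subseteq U$, fix a well-ordering of $Z$ of type $|Z|$. Given a set $w\subseteq U$ with $n$ elements, *eliminate* its points one at a time, starting with $Z_0=U$. At step $l$, remove the remaining point $z_l$ of $w$ that is greatest in the ordering of $Z_{l-1}$. Let $Z_l$ be the set of predecessors of $z_l$ in that ordering. The points still remaining lie in $Z_l$, and
$$|Z_0|>|Z_1|>\dots>|Z_n|.$$
If $z$ is eliminated last, the first $n-1$ steps for $w$ are exactly the steps for $w\setminus\{z\}$.

*Proof of Theorem 1.1(a).* Let $\Gamma$ be the set of all cardinals below $2^{\aleph_0}$, finite ones included. By hypothesis $\Gamma$ is countable. Let $X=\mathbb N\times\Gamma$ with the discrete topology.

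Let $J_t$ be the set of those $i$ for which $2^{i-1}$ occurs in the binary expansion of $t$, and let $k_t=|J_t|$. Each nonempty finite $K\subseteq\mathbb N$ equals $J_t$ for exactly one $t$, and its nonempty proper subsets occur on earlier days. Write
$$a_K=(p_K,c_K)=f_{|K|}(x_K)$$
for the action on that day. Call $K$ a *foul* if the $x_i$, $i\in K$, are distinct and one of the following holds:

1. $p_K>|K|$;
2. for some $j<|K|$ and some $c\le c_K$, the sets $K'$ and $K''$ obtained by deleting the $j$th and the $(j+1)$st element of $K$, respectively, satisfy $a_{K'}=a_{K''}=(j,c)$.

Let $r_t=-1$ if $J_t$ is the first foul, and let $r_t=0$ otherwise. These rewards are Borel.

Let $F$ be a Borel policy. Among all triples $(n,j,c)$ for which $B=\{F_n=(j,c)\}\subseteq U^n$ has positive measure, choose one with $c$ least. If $j>n$, each set $K$ of size $n$ is a foul with the same positive probability.

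Suppose $j\le n$, and let $|K|=n+1$. Write $B_z$ for the section of $B$ obtained by fixing all coordinates except the $j$th at $z\in U^{n-1}$. The probability that $a_{K'}=a_{K''}=(j,c)$ is
$$\int\lambda(B_z)^2\,dz>0.$$
Also $c_K\ge c$ almost surely, because $c$ is least and $X$ is countable. So each set of size $n+1$ is a foul with the same positive probability.

Whether $K$ is a foul depends only on $x_K$, so disjoint sets give independent events. In either case a foul occurs almost surely, and $I(F)=-1$.

Now define a policy $f$. If $x\in U^n$ has distinct coordinates, eliminate them and put
$$f_n(x)=(\text{the position of } z_n \text{ in } x,\ |Z_n|).$$
Elsewhere let $f_n$ be arbitrary. A foul of the first kind cannot occur.

Suppose that $|K|=n+1$, that the signals indexed by $K$ are distinct, and that $a_{K'}=a_{K''}=(j,c)$. Let $z$ and $z'$ be the $j$th and $(j+1)$st of these signals, and let $w$ be the set of the other $n-1$. Then $z$ is eliminated last from $w\cup\{z\}$, and $z'$ is eliminated last from $w\cup\{z'\}$. So the elimination of $w\cup\{z,z'\}$ begins with the $n-1$ steps for $w$. Step $n$ removes $z$ or $z'$, and in either case $|Z_n|=c$. Hence $c_K=|Z_{n+1}|<c$, and $K$ is not a foul. Thus $f$ receives $0$ for every sequence of signals. $\square$

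Since $f$ never pays, the conclusion does not depend on how nonmeasurable rewards are integrated.

## 6. Simple patterns

*Proof of Theorem 1.2(a).* Suppose every $J_n$ is an initial segment. Given $f$, form the constraint of Lemma 3.1. Then $C_n$ involves only $x_1,\dots,x_n$ and the labels $y_m:=y_{[m]}$, $m\le n$.

Consider the following fully observed problem in the sense of [13]. In the state $(x_1,y_1,\dots,y_{n-1},x_n)$ the player chooses $y_n\in Y$. He receives $0$ if $C_n$ is satisfied and $-\infty$ otherwise. The next state is obtained by appending $y_n$ and a fresh uniform signal.

A solution of $C$ gives a policy with reward $0$ from every initial state $x_1$. By [13, Theorem 1.1], some analytically measurable nonrandomized Markov policy has reward at least $-1$ from all these states. It therefore satisfies every $C_n$ almost surely. Its choice $y_n$ is a universally measurable function of $x_1,\dots,x_n$. Borel versions of these functions, with constants for the other labels, form a Borel family. Now use Lemma 3.1(b).

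If some $J_n$ is not an initial segment, there are $i<j$ with $i\notin J_n$ and $j\in J_n$. Under CH, the example of section 1 applies on day $n$, with $x_i$ and $x_j$ in place of $x_1$ and $x_2$. $\square$

For part (b), we replace the Erdős–Rado theorem by a family of $\sigma$-ideals. Their closure under countable unions carries the induction through all countable ordinals with no further increase in cardinality.

If $u\in U^\kappa$ and $\alpha$ is an increasing sequence of ordinals below $\kappa$, let $u[\alpha\leftarrow x]$ be the result of replacing each $u_{\alpha_j}$ by $x_j$.

**Theorem 6.1.** A constraint that has an $\aleph_\omega$-array has a Borel family.

*Proof.* Let $(y_s)$ be the array, and let $\Sigma(s)$ be a countable set of coordinates on which $y_s$ depends. Put
$$\Omega_i=\{\beta:\omega_{i-1}\le\beta<\omega_i\},\qquad T_n=\Omega_1\times\dots\times\Omega_n.$$
Members of $T_n$ are increasing sequences, which we identify with their ranges.

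Call $B\subseteq T_n$ *small* if $B=B_1\cup\dots\cup B_n$, where $B_j$ has countable intersection with each line in the $j$th coordinate direction. The small sets form a $\sigma$-ideal. In the one-point set $T_0$, only the empty set is small. We need this fact:

(6.1) If $B\subseteq T_{n+1}$ is small, then for some $\beta\in\Omega_{n+1}$ the section $B^\beta=\{\alpha\in T_n:(\alpha,\beta)\in B\}$ is small.

Indeed, $|B_{n+1}|\le\aleph_n$, so some $\beta\in\Omega_{n+1}$ is not the last coordinate of any member of $B_{n+1}$. Then $B^\beta=B_1^\beta\cup\dots\cup B_n^\beta$.

Call $\alpha\in T_n$ *free* if $\alpha_j\notin\Sigma(\alpha_J)$ whenever $\emptyset\ne J\subseteq[n]$ and $j\in[n]\setminus J$. For fixed $J$ and $j$, the tuples violating this condition meet each line in direction $j$ in a countable set. So the tuples that are not free form a small set.

A *state of level $n$* is a tuple $(\varphi_J)_{\emptyset\ne J\subseteq[n]}$ of Borel functions $\varphi_J:U^{|J|}\to Y$, taken modulo null sets. With convergence in measure, the states of all levels form a Polish space. Call a state of level $n\ge1$ *admissible* if $(x,(\varphi_J(x_J)))\in C_n$ almost everywhere. The law of this vector depends continuously on the state, so admissibility is an analytic condition by (2.1).

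Say that one state follows another if it is admissible and extends the other by one level. An infinite path from the empty state is a Borel family. Let $D_\xi$ be as in (2.3).

For $\alpha\in T_n$ and $u\in U^{\aleph_\omega}$, define a state $\sigma(\alpha,u)$ of level $n$ by
$$\varphi_J(t)=y_{\alpha_J}\big(u[\alpha_J\leftarrow t]\big).$$
The state $\sigma((\alpha,\beta),u)$ extends $\sigma(\alpha,u)$. If $\alpha$ is free, then
$$\varphi_J(x_J)=y_{\alpha_J}\big(u[\alpha\leftarrow x]\big)\quad\text{for all nonempty } J\subseteq[n].$$
When $u$ and $x$ are independent with their product laws, $u[\alpha\leftarrow x]$ has the same law as $u$. So (4.1) and Fubini's theorem show that, for free $\alpha$, the state $\sigma(\alpha,u)$ is admissible for almost all $u$.

We claim that for every $\xi<\omega_1$ and $n\ge0$ there is a small set $B(\xi,n)\subseteq T_n$ such that
$$\alpha\notin B(\xi,n)\ \Longrightarrow\ \sigma(\alpha,u)\in D_\xi\text{ for almost all }u.$$
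Assume this for all $\eta<\xi$ and all $n$. Let $B\subseteq T_{n+1}$ consist of the tuples that are not free, together with all the sets $B(\eta,n+1)$, $\eta<\xi$. Since $\xi$ is countable, $B$ is small. Choose $\beta$ by (6.1), and set $B(\xi,n)=B^\beta$.

Let $\alpha\notin B^\beta$. For almost all $u$, the state $\sigma((\alpha,\beta),u)$ follows $\sigma(\alpha,u)$ and lies in each of the countably many sets $D_\eta$, $\eta<\xi$. This proves the claim.

For $n=0$, the claim puts the empty state in every $D_\xi$. Apply (2.3). $\square$

*Proof of Theorem 1.2(b).* A $\kappa$-array with $\kappa\ge\aleph_\omega$ restricts to an $\aleph_\omega$-array. So the second assertion follows from Lemma 3.1(b), Lemma 4.1 and Theorem 6.1.

For the first, suppose $2^{\aleph_0}=\aleph_m$ with $m$ finite, and let $N=m+2$ and $X=U^{\mathbb N}$. The first $N$ actions are irrelevant. On day $N+i$, for $i\le N$, the player sees the signals indexed by $[N]\setminus\{i\}$. On day $2N$ he pays $1$ unless $x_i$ is a term of $a_{N+i}$ for some $i\le N$. By independence, a Borel policy pays almost surely.

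Let $f$ list the $m+1$ signals it sees. If they are distinct, let it also list the set $Z_{m+1}$ obtained by eliminating them. This set is finite, because the cardinalities decrease strictly from $\aleph_m$. If two of $x_1,\dots,x_N$ coincide, $f$ does not pay. Otherwise, the signal eliminated last belongs to the set $Z_{m+1}$ determined by the others, and again $f$ does not pay. $\square$

*Proof of Theorem 1.2(c).* Fix a policy $f$ with $I(f)>-\infty$. Extend Lebesgue measure to a finitely additive probability on all subsets of $U$. For a bounded function $h$ on $U^n$, let $\Lambda_n(h)$ be its iterated integral with respect to this extension, with $x_n$ integrated first. The functional $\Lambda_n$ is positive and linear. It dominates the iterated lower integral, and it agrees with the Lebesgue integral on universally measurable functions.

Let $Y=X^{\mathbb N}$, which is compact. Define $\varphi(t)(k)=f_k(t)$ when $t$ has $|J_k|$ coordinates, and choose the other components arbitrarily. The Riesz theorem gives laws $P_n$ with
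$$\int b\,dP_n=\Lambda_n\big(b(\varphi[\cdot])\big),\qquad b\in C(E_n).\tag{6.2}$$
As in section 4, they form a contractable sequence. Regard functions of $(x,a)\in U^n\times X^n$ as functions on $E_n$ by putting $a_i=y_{J_i}(i)$.

Fix $n$ and a compatible metric $d$ on $X^n$, and set
$$b_m(x,a)=\max\Big\{-m,\ \sup_{a'}\big[R_n(x,a')-m\,d(a,a')\big]\Big\}.$$
These functions are bounded, upper analytic and Lipschitz in $a$. They decrease to $R_n$, by upper semicontinuity. The map $x\mapsto b_m(x,\cdot)$ is bounded and universally measurable, with values in the separable Banach space $C(X^n)$. So for every $\varepsilon>0$ there is a continuous $b$ such that
$$\int\max_a|b_m(x,a)-b(x,a)|\,dx<\varepsilon.$$
Replacing $b$ by $b_m$ changes each side of (6.2) by less than $\varepsilon$. Hence (6.2) holds for $b_m$. Since $b_m\ge R_n$, we get $\int b_m\,dP_n\ge\rho_n(f)$. Letting $m\to\infty$ gives $\int R_n\,dP_n\ge\rho_n(f)$.

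Represent $(P_n)$ as in Lemma 3.2. By monotone convergence, the total reward has expectation at least $I(f)$. By Fubini's theorem, its expectation over the signals is at least $I(f)$ for some fixed values of the $v_M$. With these values, put
$$F_n(t)=\psi_{|J_n|}\big(t,(v_M)_{M\subseteq J_n}\big)(n).$$
The pattern is simple, so this defines a Borel policy, and $I(F)\ge I(f)$. $\square$

## 7. The case of general Borel payoffs

Let $\Sigma$ assign a countable subset of $\kappa$ to each nonempty finite subset of $\kappa$. Call $H\subseteq\kappa$ *free* for $\Sigma$ if $\alpha\notin\Sigma(s)$ whenever $s$ is a nonempty finite subset of $H$ and $\alpha\in H\setminus s$. Write $\mathrm{Fr}(\kappa)$ for the statement that every such $\Sigma$ has an infinite free set. Equivalently, every algebra on $\kappa$ with countably many finitary operations has an infinite free subset. We use the following results of Devlin and Paris [3, 4].

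**(7.1)** If $\kappa\to(\omega)^{<\omega}_2$, then $\mathrm{Fr}(\kappa)$. If $V=L$, the converse holds.

*Proof of Theorem 1.3.* Assume (ii), and add $\kappa$ random reals. In the extension, let a simple pattern, $X$, $g$ and $f$ be given. Choose a bounded Borel function $h\le g^f$ whose integral is $\int_*g^f\,d\lambda^{\mathbb N}$. Take $V'$ as in (2.6), containing the pattern and codes for $X$, $g$ and $h$. By the countable chain condition, every set mapping $\Sigma$ in $V'$ is contained pointwise in one from the ground model. So $\mathrm{Fr}(\kappa)$ holds in $V'$.

Work in $V'$. By homogeneity, there is a name $\dot f$ which is forced to be a policy with $h\le g^{\dot f}$ everywhere. For $s\subseteq\kappa$ with $|s|=|J_n|$, let $y_{n,s}$ represent $\dot f_n(\dot u_s)$. Let $\Sigma(s)$ be a countable set containing the coordinates on which all the $y_{n,s}$ depend. Choose $\alpha_1<\alpha_2<\cdots$ in a free set. Then
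$$h(u_\alpha)\le g\big(u_\alpha,(y_{n,\alpha_{J_n}}(u))_n\big)\quad\text{for almost all }u.$$

For each $u$, define a Borel policy by
$$F^u_n(t)=y_{n,\alpha_{J_n}}\big(u[\alpha_{J_n}\leftarrow t]\big).$$
Freeness gives $F_n^u(x_{J_n})=y_{n,\alpha_{J_n}}(u[\alpha\leftarrow x])$ for every $n$. By Fubini's theorem, there is $u$ such that $h\le g^{F^u}$ almost everywhere. This inequality is absolute, so (i) holds in the extension.

Conversely, assume (i). Suppose some set mapping $\Sigma$ on $U$ has no infinite free set. Take the simple pattern with the sets $J_t$ of section 5, and let $X=U^{\mathbb N}$. Let $g=1$ if $x_i$ is a term of $a_t$ for some $t$ and some $i\notin J_t$, and let $g=0$ otherwise. By independence, $g^F=0$ almost surely for every Borel policy $F$.

Let $f_t$ list $s\cup\Sigma(s)$, where $s=\{x_j:j\in J_t\}$. A sequence of signals either contains a repetition or has an infinite range, which is not free. In both cases $g^f(x)=1$. This contradicts (i). Hence $\mathrm{Fr}(\kappa)$ holds for $\kappa=2^{\aleph_0}$.

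Finally, let $\Sigma$ be a set mapping on this $\kappa$ in $L$. The tree of finite increasing free sequences belongs to $L$ and has an infinite branch. Well-foundedness is absolute, so the tree has an infinite branch in $L$. Thus $L$ satisfies $\mathrm{Fr}(\kappa)$, and by (7.1) it satisfies (ii). $\square$

## References

1. D.P. Bertsekas & S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York (1978).
2. D. Blackwell, D. Freedman & M. Orkin, The optimal reward operator in dynamic programming, Ann. Probab. 2 (1974), 926–941.
3. K.J. Devlin, Some weak versions of large cardinal axioms, Ann. Math. Logic 5 (1973), 291–325.
4. K.J. Devlin & J.B. Paris, More on the free subset problem, Ann. Math. Logic 5 (1973), 327–336.
5. C. Freiling, Axioms of symmetry: throwing darts at the real number line, J. Symbolic Logic 51 (1986), 190–200.
6. H. Friedman, A consistent Fubini–Tonelli theorem for nonmeasurable functions, Illinois J. Math. 24 (1980), 390–395.
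7. C.S. Hardin & A.D. Taylor, *The Mathematics of Coordinated Inference*, Springer, Cham (2013).
8. T. Jech, *Set Theory*, 3rd ed., Springer, Berlin (2003).
9. O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*, Springer, New York (2005).
10. K. Kunen, Random and Cohen reals, in *Handbook of Set-Theoretic Topology*, North-Holland, Amsterdam (1984), 887–911.
11. K. Kuratowski, Sur une caractérisation des alephs, Fund. Math. 38 (1951), 14–17.
12. A. Maitra, R. Purves & W. Sudderth, A capacitability theorem in measurable gambling theory, Trans. Amer. Math. Soc. 333 (1992), 221–249.
13. A. Maitra & W. Sudderth, The optimal reward operator in negative dynamic programming, Technical Report No. 555, University of Minnesota (1990).
14. M. Morley, Omitting classes of elements, in *The Theory of Models*, North-Holland, Amsterdam (1965), 265–273.
15. S. Shelah, Borel sets with large squares, Fund. Math. 159 (1999), 1–50.
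16. J. Shipman, Cardinal conditions for strong Fubini theorems, Trans. Amer. Math. Soc. 321 (1990), 465–481.
17. H.S. Witsenhausen, Equivalent stochastic control problems, Math. Control Signals Systems 1 (1988), 3–11.
18. H. Yu, On strategic measures and optimality properties in discrete-time stochastic control with universally measurable policies, arXiv:2206.06492.
19. S. Yüksel, A universal dynamic program and refined existence results for decentralized stochastic control, arXiv:1803.05811.
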